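\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon_n}
\newcommand{\wh}{\widehat}
\newcommand{\Op}{\widetilde{O}_{p,1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\hb}{h_{\blacktriangle}}
\newcommand{\hD}{h_{\Delta}}
\allowdisplaybreaks

\begin{document}
\title{\bf A Short Proof of the Edgeworth Expansion\\ for Balance in Signed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
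When the edges of a network carry signs, the share of balanced triangles measures how closely the network follows balance theory. Chen, Wang and Tang based confidence intervals for this share on an Edgeworth expansion under a sparse signed graphon model. Their proof isolates the noise in the edges and shows that it is approximately Gaussian given the latent node variables. In this work, we give a short proof that avoids this analysis. It uses a count of overlapping triangles, the resampling of a block of latent variables, and Esseen's smoothing inequality. The hypotheses are weaker and the error bound is smaller. In the original setting, with $n$ nodes and edge density of order $\rho_n$, the bound improves from $n^{-1}\rho_n^{-3/2}\log^{5/2}n$ to $\{(n\rho_n)^{-1}+(n^2\rho_n^3)^{-1}\}\log^2n$. The same rate holds for the empirical expansion and for the coverage of the intervals.
\end{abstract}

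\section{Introduction}
\subsection{Motivation and Overview}

A triangle in a signed network is \textit{balanced} if the product of its three signs is positive. To quantify the evidence that such triangles are favored, \citet{CWT} introduced a graphon model for signed networks and studied the studentized proportion $\wh T_n$ of balanced triangles. Their main result, Theorem~3.1 of that paper, is a one-term Edgeworth expansion for $\wh T_n$ after a small Gaussian perturbation.

Most of their proof is concerned with the noise in the edges. The triangle counts are expanded as polynomials in centered edge and sign variables, and the nonlinear terms are bounded case by case with the concentration inequality of \citet{SS}. The linear term is replaced by a conditionally Gaussian variable, which calls for a lower bound on its conditional variance and a Berry--Esseen theorem. Its random variance is then carried through the Fourier analysis.

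In this work, we show that all of these steps can be omitted. We write the network as a function of independent node variables and edge variables. The decay of the characteristic function can be obtained from the node variables alone. What is needed of the nonlinear part of $\wh T_n$, edge noise included, is that it is small and moves little when a few node variables are resampled. Both properties follow from moments of order at most four, which we compute by counting overlapping triangles. The resulting proof of the main theorem uses no exponential tail bound, and the only nonelementary result it quotes is Esseen's inequality.

The simpler argument also proves more. The cubic noise term, of size $n^{-1}\rho_n^{-3/2}$, now enters the error through its square. This extends higher-order accuracy from densities above $n^{-1/3}$ to densities above $n^{-1/2}$, up to logarithms.

\subsection{Related Works}

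The proof in \citet{CWT} follows the strategy that \citet{ZX} developed for a single moment of an unsigned network. The Gaussian perturbation was brought to network inference by \citet{Shao} and goes back to \citet{Lahiri}. \citet{LLS} gave expansions for smooth functions of subgraph counts. \citet{SZT} recently treated dynamic signed networks; for a single snapshot their error is again $n^{-1}\rho_n^{-3/2}$ up to logarithms. We know of no other proof of the theorem of \citet{CWT}.

Our tools come from the theory of U-statistics. Bounding a characteristic function by splitting off a block of observations, whose size depends on the frequency, is a classical device \citep{CJ,vZ,BGvZ}. \citet{CWT} use it too, for the latent quadratic term. The version closest to ours is that of \citet{BJZ}, whose error is the variance of the nonlinear part times a squared logarithm; \citet{JLWZ} have since removed the logarithm. Those two theorems concern U-statistics of independent observations and retain an error of order $n^{-1/2}$, so they do not give the expansion studied here. We also borrow the use of joint node and edge variables from \citet{JN}, the variance identity behind resampling from \citet{ES}, and the view of a studentized statistic as a smooth function of averages from \citet{BG}. Counting overlaps is the standard way to bound moments of subgraph counts \citep{Ruc,BCL}. Our contribution is to apply the block argument to the whole noisy, studentized ratio, by way of a norm that records sensitivity to resampling.

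\medskip
\noindent\textbf{Notation}\ \ Throughout, $n$ is large. Functions may depend on $n$, and ``bounded'' means bounded uniformly in $n$. The letter $C$ and the constants in $O(\cdot)$ do not depend on $n$, nor on the frequency $t$ or block size $m$ used below. We write $\|H\|_r=(\E|H|^r)^{1/r}$, and $H=O_2(a_n)$ if $\|H\|_2=O(a_n)$. We write $H=\Op(a_n)$ if $\pr(|H|>Ca_n)=O(n^{-1})$ for some $C$. The distribution function of $H$ is $\mathcal F_H$. The standard normal distribution function and density are $\Phi$ and $\phi$.

\section{Methodology}
\subsection{Graphon Model for Signed Networks}

We recall the model of \citet{CWT}, realized with one uniform variable for each pair of nodes.

\begin{definition}
Fix symmetric measurable functions $F,G:[0,1]^2\to[0,1]$ and bounded positive sequences $\rho_n,s_n$ with $\rho_nF\le1$ and $s_nG\le1$. Let $X=(X_i)_{i\le n}$ and $Y=(Y_{ij})_{i<j\le n}$ consist of independent $U[0,1]$ variables, and put $Y_{ji}=Y_{ij}$. For $i\neq j$, set
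\[
A_{ij}=\begin{cases}
-1,& Y_{ij}\le\rho_ns_nF(X_i,X_j)G(X_i,X_j),\\
0,& Y_{ij}>\rho_nF(X_i,X_j),\\
1,&\text{otherwise}.
\end{cases}
\]
\end{definition}

\subsection{Population Parameters and Inference Procedure}

Let $\hD(A_I)$ and $\hb(A_I)$ indicate that a triple $I$ of nodes spans a triangle and a balanced triangle, respectively. Their means are $v_n$ and $u_n$, and their averages over all triples are $\wh V_n$ and $\wh U_n$. The target $w_n=u_n/v_n$ is estimated by $\wh w_n=\wh U_n/\wh V_n$. With $h=(\hb-w_n\hD)/v_n$, define
\begin{gather*}
q_1(x)=\E\{h(A_{123})\mid X_1=x\},\qquad p_1(x)=\E\{\hD(A_{123})\mid X_1=x\}/v_n-1,\\
q_2(x,y)=\E\{h(A_{123})\mid X_1=x,X_2=y\}-q_1(x)-q_1(y),\qquad \xi_1^2=\E\{q_1^2(X_1)\}.
\end{gather*}
Put $\wh h=(\hb-\wh w_n\hD)/\wh V_n$, and let $\wh q_i$ be the average of $\wh h(A_I)$ over the triples containing $i$. The studentized statistic is
\[
\wh T_n=(\wh w_n-w_n)/\wh S_n,\qquad \wh S_n=3\wh\xi_1/\sqrt n,\qquad \wh\xi_1^{\,2}=n^{-1}\sum_i\wh q_i^{\,2}.
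\]
These are the quantities of \citet{CWT}, written more compactly. A statistic whose denominator vanishes may be given any value.

The original theorem assumes, for constants $C_1,C_2>0$:
\begin{itemize}
\item[(a)] $F,G>C_1$;
\item[(b)] $\xi_1>C_2$;
\item[(c)] either (c1) $s_n\to0$, $\log^8n=O(n^2\rho_n^3s_n^2)$ and $n\rho_n/s_n\to\infty$, or (c2) $s_n\asymp1$, $\|s_nG\|_\infty<1/2$ and $\log^8n=O(n^2\rho_n^3)$.
\end{itemize}
Its error bound is
\[
\mathcal E(n,s_n,\rho_n)=n^{-1}\rho_n^{-3/2}(\log n)^{3/2}(1+s_n\log n)+n^{-1}s_n^{-1/2}\rho_n^{-1/2}.
\]
We work instead with
\[
\eps=\frac1{n\rho_ns_n}+\frac1{n^2\rho_n^3s_n}
\]
and the following conditions:
\begin{itemize}
\item[(A)] $\E\{F(X_1,X_2)F(X_1,X_3)F(X_2,X_3)\}>0$;
\item[(B)] $\xi_1\ge C_3s_n$ for a constant $C_3>0$;
\item[(C)] $\eps\le1$ for large $n$.
\end{itemize}

\begin{proposition}\label{prop:compare}
Conditions (a)--(c) imply Conditions (A)--(C). They also imply that $s_n\asymp1$ and $\eps\log^2n=o\{\mathcal E(n,s_n,\rho_n)\}$.
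\end{proposition}

\section{Theoretical Results}

Let $\delta_T\sim N(0,c_\delta n^{-1}\log n)$ be independent of $(X,Y)$. As in \citet{CWT}, the constant $c_\delta$ must be large enough. It suffices that $c_\delta\ge2\beta^2$, where $\beta=\sup_n\E|q_1(X_1)/\xi_1|^3$; we shall see that $\beta$ is finite under (A) and (B).

\begin{theorem}\label{thm1}
Let
\[
\mathcal G_n(x)=\Phi(x)+\phi(x)\Pi(x)/\sqrt n,\qquad \Pi(x)=a(x^2/3+1/6)+b(x^2+1)-3cx^2,
\]
where
\[
a=\frac{\E\{q_1^3(X_1)\}}{\xi_1^3},\quad b=\frac{\E\{q_1(X_1)q_1(X_2)q_2(X_1,X_2)\}}{\xi_1^3},\quad c=\frac{\E\{q_1(X_1)p_1(X_1)\}}{\xi_1}.
\]
If (A)--(C) hold, then
\[
\|\mathcal F_{\wh T_n+\delta_T}-\mathcal G_n\|_\infty=O(\eps\log^2n).
\]
In particular, the error is $O\{\mathcal E(n,s_n,\rho_n)\}$ under (a)--(c).
\end{theorem}

The last sentence is Theorem~3.1 of \citet{CWT}, and follows from the rest by Proposition~\ref{prop:compare}. When $s_n\asymp1$, our bound is $o(n^{-1/2})$ for $\rho_n\gg n^{-1/2}\log^2n$, whereas $\mathcal E=o(n^{-1/2})$ requires $\rho_n\gg n^{-1/3}\log^{5/3}n$.

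Condition (A) only asks that triangles can occur. Condition (B) reflects the fact that $\xi_1$ is always $O(s_n)$. For this reason (b) and (c1) cannot hold together, while (B) does allow $s_n\to0$. For example, if $F\equiv1$ and $s_n\to0$, then $q_1(x)=-2s_n\{\int G(x,y)\,dy-\iint G\}+O(s_n^2)$. Hence (B) holds for large $n$ unless $\int G(x,y)\,dy$ is almost everywhere constant.

The coefficients are estimated as in \citet{CWT}. Let $\wh p_i+1$ be the average of $\hD(A_I)/\wh V_n$ over $I\ni i$, and let $\wh q_{ij}+\wh q_i+\wh q_j$ be the average of $\wh h(A_I)$ over $I\supset\{i,j\}$. Set
\[
\wh a=\frac{\sum_i\wh q_i^{\,3}}{n\wh\xi_1^{\,3}},\qquad
\wh b=\frac{\sum_{i\ne j}\wh q_i\wh q_j\wh q_{ij}}{n(n-1)\wh\xi_1^{\,3}},\qquad
\wh c=\frac{\sum_i\wh q_i\wh p_i}{n\wh\xi_1}.
\]
The next two statements strengthen Theorem~3.2 and Corollary~3.3 of that paper in the same way.

\begin{theorem}\label{thm2}
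Define $\wh\Pi$ and $\wh{\mathcal G}_n$ by putting $\wh a,\wh b,\wh c$ in place of $a,b,c$. If (A)--(C) hold, then
\[
\|\mathcal F_{\wh T_n+\delta_T}-\wh{\mathcal G}_n\|_\infty=\Op(\eps\log^2n).
\]
\end{theorem}

\begin{corollary}\label{cor}
For $\alpha\in(0,1)$, let $z_\alpha=\Phi^{-1}(\alpha)$ and $\wh x_\alpha=z_\alpha-\wh\Pi(z_\alpha)/\sqrt n$. If (A)--(C) hold and $\alpha$ is fixed, then the interval
\[
\big(\wh w_n-(\wh x_{1-\alpha/2}-\delta_T)\wh S_n,\ \ \wh w_n-(\wh x_{\alpha/2}-\delta_T)\wh S_n\big)
\]
contains $w_n$ with probability $1-\alpha+O(\eps\log^2n)$.
\end{corollary}

\begin{remark}
The proofs use the form of $\hb$ only to verify the three bounds in \eqref{eq:adm} below. Suppose that $\hb$ is replaced by the indicator of any one of the four types of signed triangle, and that the corresponding $\xi_1$ is bounded away from zero. Then $|h|\le\hD/v_n$ gives those bounds with $s_n$ replaced by $1$ in $\eps$. Under (A) and (C), all three results therefore hold for each type, with this $\eps$.
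\end{remark}

\section{Discussions}

The two terms of $\eps$ correspond to pairs of triangles that share one edge and to pairs that coincide. We do not claim that the factor $\log^2n$ is sharp. The signed smoothing method of \citet{JLWZ} may reduce it, at the price of a longer proof. Like the original theorem, ours excludes the degenerate case $q_1=0$, which occurs for instance when $G$ is constant.

\newpage
\appendix
\begin{center}{\Large Supplemental Material}\end{center}

\section{Proof of Proposition~\ref{prop:compare}}

Assume (A) alone for the moment, so that $v_n\asymp\rho_n^3$. An unbalanced triangle has a negative edge. Hence $\E(\hD-\hb\mid X)\le3\rho_n^3s_n$ and $1-w_n=O(s_n)$. Since $v_nh=(1-w_n)\hD-(\hD-\hb)$, we get
\begin{equation}\label{eq:small}
\E\{|h(A_{123})|\mid X\}\le Cs_n,\qquad\text{and so}\qquad \xi_1\le Cs_n .
\end{equation}
Now (a) gives (A), and (b) gives (B) because $s_n$ is bounded. By (b) and \eqref{eq:small}, $s_n\asymp1$. By (c), $y_n=n^{-1}\rho_n^{-3/2}\to0$. Therefore $\eps=(\rho_n^{1/2}y_n+y_n^2)/s_n=O(y_n)$, which gives (C). Finally, $\mathcal E(n,s_n,\rho_n)\ge s_ny_n\log^{5/2}n$. \qed

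\section{Proof Sketch of the Main Lemma and Theorems}

The main lemma writes $\wh T_n$, outside a rare event, as $\Lambda+Q+R$. Here $\Lambda$ is a normalized sum of bounded independent variables, $Q$ has size $\eps^{1/2}$ and consists of terms involving at most three nodes, and $R$ has size $\eps$. Moreover, resampling $m$ node variables changes $Q$ and $R$ by only a fraction $(m/n)^{1/2}$ of these sizes.

At low frequencies $t$, a first-order expansion of $e^{\ii tQ}$ produces the Edgeworth term. At intermediate frequencies, we resample $m\asymp nt^{-2}\log n$ node variables in $Q$ and $R$ but not in $\Lambda$. This costs $O(\eps\log n)$, and the original variables can then be integrated out. At frequencies beyond $\sqrt n/\beta$, the perturbation $\delta_T$ supplies the decay.

From now on (A)--(C) are in force. We often use that $1/n=O(\eps)$ and $\eps\le1$.

\section{Proof of the Main Lemma}
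\subsection{The Main Lemma}

\noindent\textbf{Notation.} For a triple $I$, put $k_I=h(A_I)/\xi_1$ and $\ell_I=\hD(A_I)/v_n$. Let $K$ and $L$ be their averages over all triples. The function $q=q_1/\xi_1$ has mean zero and variance one. It is bounded by \eqref{eq:small} and (B), so $1\le\beta<\infty$. Since $q$ is centered,
\begin{equation}\label{eq:abc}
a=\E\{q^3(X_1)\},\qquad b=\E\{q(X_1)q(X_2)k_{123}\},\qquad c=\E\{q(X_1)\ell_{123}\}.
\end{equation}
For a function $g$ on $[0,1]$, write $\overline g=n^{-1}\sum_i\{g(X_i)-\E g(X_1)\}$. Define
\[
\Lambda=\sqrt n\,\overline q,\qquad Q_0=\sqrt nK/3-\Lambda .
\]
For a function $H$ of $(X,Y)$, let $H^{(m)}$ be its value after $X_1,\dots,X_m$ are replaced by independent copies. The other node variables and all of $Y$ are kept. Set
\[
\|H\|_{r,*}=\|H\|_r+\max_{1\le m\le n}(n/m)^{1/2}\,\|H-H^{(m)}\|_r .
\]

\begin{lemma}\label{lem:main}
There are a bounded function $d$ with $\E d(X_1)=0$ and a function $R$ of $(X,Y)$ such that $Q=Q_0+\Lambda\overline d$ and $T=\Lambda+Q+R$ satisfy:
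\begin{enumerate}
\item[(1)] $\pr(\wh T_n\ne T)=O(\eps)$;
\item[(2)] $\|Q\|_{2,*}=O(\eps^{1/2})$ and $\|R\|_{1,*}=O(\eps)$;
\item[(3)] $\kappa:=\E\{q(X_1)d(X_1)\}=3c-a/2-2b$.
\end{enumerate}
\end{lemma}

\subsection{Notation and Preliminary Lemmas}

A \textit{kernel} $\psi$ is a function of the three node variables and three edge variables of a triple, invariant under relabeling the nodes. Its value at $I$ is $\psi_I$. We call it \textit{admissible} if
\begin{equation}\label{eq:adm}
\E(|\psi_{123}|\mid X)\le C,\qquad \E(|\psi_{123}|\mid X,Y_{12})\le Cn\eps,\qquad |\psi_{123}|\le Cn^2\eps .
\end{equation}
Bounded kernels are admissible. Admissibility is preserved by sums, absolute values, and multiplication by bounded kernels. The kernels $k$ and $\ell$ are admissible. Indeed, the first bound follows from \eqref{eq:small}, (B) and $v_n\asymp\rho_n^3$. The other two follow from $|k|+\ell\le C\hD/(\rho_n^3s_n)$ and $\E\{\hD(A_{123})\mid X,Y_{12}\}\le\rho_n^2$.

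Write $\av\psi$ for the average of $\psi_I$ over all triples, and $\psi_i$ for its average over those containing $i$. For a function $g$ on $[0,1]$, put
\[
\dot\psi(x)=\E(\psi_{123}\mid X_1=x),\qquad e_i^\psi=\psi_i-\dot\psi(X_i),\qquad \psi^g_I=\psi_I\sum_{i\in I}g(X_i).
\]
Note that $\dot k=q$, and that $\dot\psi$ is bounded when $\psi$ is admissible.

\begin{lemma}[Overlapping triangles]\label{lem:count}
Let $\psi$ be admissible and let $g$ be bounded.
\begin{enumerate}
\item[(1)] Put $\psi^\circ_I=\psi_I-\sum_{i\in I}\dot\psi(X_i)+2\E\psi_I$. Then $\av\psi=\E\psi_{123}+3\overline{\dot\psi}+\av{\psi^\circ}$ and $\E\av{\psi^\circ}^2=O(\eps/n)$. In particular, $\av{\psi^\circ}=O_2(\eps)$.
\item[(2)] For each fixed integer $r\ge1$, $\|e_i^\psi\|_{2r}=O(\eps^{1/2})$.
\item[(3)] $n^{-1}\sum_ig(X_i)e_i^\psi=2\overline{g_\psi}+O_2(\eps)$, where $g_\psi(x)=\E\{g(X_2)\psi_{123}\mid X_1=x\}$ is bounded.
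\end{enumerate}
\end{lemma}

\begin{proof}
(1) The identity is immediate. The kernel $\psi^\circ$ is admissible and $\E(\psi_I^\circ\mid X_i)=0$ for every $i$. Two triples with at most one common node share no edge variable, so $\E(\psi^\circ_I\psi^\circ_J)=0$ if $|I\cap J|\le1$. Among all pairs $(I,J)$, a fraction $O(n^{-2})$ have $|I\cap J|=2$, and a fraction $O(n^{-3})$ have $I=J$. Conditioning on $X$ and the edge variables of $I$, we see from \eqref{eq:adm} that $\E|\psi_I^\circ\psi_J^\circ|$ is $O(n\eps)$ in the first case and $O(n^2\eps)$ in the second.

(2) The variable $e_1^\psi$ is the average of $\eta_P=\psi_{\{1\}\cup P}-\dot\psi(X_1)$ over pairs $P\subset\{2,\dots,n\}$. Thus $\E(e_1^\psi)^{2r}$ is the average of $\E(\eta_{P_1}\cdots\eta_{P_{2r}})$ over all sequences of $2r$ pairs. If one pair is disjoint from the others, this expectation vanishes: given $X_1$, its factor is centered and independent of the rest.

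Otherwise the multigraph with edges $P_1,\dots,P_{2r}$ has at most $r$ components. At the cost of a factor $(2r)!$, we may order the pairs so that each one, except the first of each component, meets an earlier one. Let $\nu_j\in\{0,1,2\}$ be the number of nodes of $P_j$ that lie in earlier pairs. Then $\nu_j\ge1$ for at least $r$ indices $j$. The sequences with given $(\nu_j)$ form a fraction $O(n^{-\sum_j\nu_j})$ of all sequences.

The triangle $\{1\}\cup P_j$ shares no edge with the earlier triangles if $\nu_j=0$, and one edge if $\nu_j=1$. Condition on $X$ and on the edge variables of the earlier triangles. By \eqref{eq:adm}, the conditional mean of $|\eta_{P_j}|$ is $O(1)$ if $\nu_j=0$, and $O(n^{\nu_j}\eps)$ if $\nu_j\in\{1,2\}$. Applying this for $j=2r,\dots,1$ gives $\E|\eta_{P_1}\cdots\eta_{P_{2r}}|=O(n^{\sum_j\nu_j}\eps^r)$. Summing over the at most $3^{2r}$ choices of $(\nu_j)$ proves (2).

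(3) We have $n^{-1}\sum_ig(X_i)\psi_i=\av{\psi^g}/3$. The admissible kernel $\psi^g$ has mean $3\E(g\dot\psi)(X_1)$, and its conditional mean given $X_1$ is $(g\dot\psi+2g_\psi)(X_1)$. Apply (1) and subtract $n^{-1}\sum_i(g\dot\psi)(X_i)$.
\end{proof}

A function of $(X,Y)$ is \textit{symmetric} if it is invariant under relabeling the $n$ nodes. It has \textit{degree at most $j$} if it is a finite sum of square-integrable terms, each depending only on $Y$ and at most $j$ of the $X_i$.

\begin{lemma}[Resampling]\label{lem:resample}\leavevmode
\begin{enumerate}
\item[(1)] $\|H_1H_2\|_{r,*}\le\|H_1\|_{2r,*}\|H_2\|_{2r,*}$ for $r\ge1$.
\item[(2)] If $g$ is bounded, then $\|\overline g\|_{4,*}=O(n^{-1/2})$.
\item[(3)] If $H$ is symmetric of degree at most $j$, then $\|H\|_{2,*}\le(1+\sqrt{2j})\|H\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), apply the Cauchy--Schwarz inequality to $H_1H_2$ and to its increment $(H_1-H_1^{(m)})H_2+H_1^{(m)}(H_2-H_2^{(m)})$. Part (2) holds because a sum of $m$ bounded, independent, centered variables has fourth moment $O(m^2)$.

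For (3), let $\E_i$ integrate out $X_i$. These operators are commuting orthogonal projections of $L^2$. Hence $H$ is the orthogonal sum of the terms $H_S=\prod_{i\in S}(1-\E_i)\prod_{i\notin S}\E_i\,H$ over $S\subset\{1,\dots,n\}$. Here $H_S=0$ for $|S|>j$, and $\|H_S\|_2$ depends only on $|S|$ by symmetry. Among the sets of any one size up to $j$, a fraction at most $jm/n$ meet $\{1,\dots,m\}$. Since $H$ and $H^{(m)}$ are independent and identically distributed given the variables that are kept,
\[
\|H-H^{(m)}\|_2^2=2\|H-\E_1\cdots\E_mH\|_2^2=2\sum_{S\cap\{1,\dots,m\}\ne\emptyset}\|H_S\|_2^2\le\frac{2jm}n\|H\|_2^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}

\noindent\textbf{Cancellation of the random denominator.}
Put $\wh k=k-(K/L)\ell$. The definitions give $\wh w_n-w_n=\xi_1K/L$ and $\wh h(A_I)=\xi_1\wh k_I/L$. The factor $\xi_1/L$ cancels in $\wh T_n$, so whenever $L>0$ and $D>0$,
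\begin{equation}\label{eq:cancel}
\wh T_n=\frac{\sqrt nK}{3\sqrt D}=\frac{\Lambda+Q_0}{\sqrt D},\qquad\text{where}\quad D=\frac1n\sum_i\wh k_i^{\,2}.
\end{equation}
Let $M_{\psi\chi}=n^{-1}\sum_i\psi_i\chi_i$ and $Z=(K,L,M_{kk},M_{k\ell},M_{\ell\ell})$. Then $D=\mathcal D(Z)$ for the function $\mathcal D(x)=x_3-2x_1x_4/x_2+x_1^2x_5/x_2^2$.

\medskip
\noindent\textbf{Linearization of $Z$.}
By Lemma~\ref{lem:count}(2) with $r=2$, we have $e_i^\psi e_i^\chi=O_2(\eps)$ for $\psi,\chi\in\{k,\ell\}$. Therefore
\[
M_{\psi\chi}=\frac1n\sum_i\big\{(\dot\psi\dot\chi)(X_i)+\dot\psi(X_i)e_i^\chi+\dot\chi(X_i)e_i^\psi\big\}+O_2(\eps).
\]
Parts (1) and (3) of that lemma now give
\begin{equation}\label{eq:Z}
Z=\mu+\overline z+N,\qquad \|N\|_2=O(\eps).
\end{equation}
Here $\mu=(0,1,1,c,\E\dot\ell^2(X_1))$ is bounded, and $z$ is a bounded function with values in $\mathbb R^5$. Its first and third coordinates are $3q$ and $q^2+4q_k$, where $q_k(x)=\E\{q(X_2)k_{123}\mid X_1=x\}$. The coordinates of $N=Z-\mu-\overline z$ are symmetric of degree at most $5$. Hence $\|N\|_{2,*}=O(\eps)$ by Lemma~\ref{lem:resample}(3).

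\medskip
\noindent\textbf{Parts (1) and (3).}
Since $\mu$ is bounded, $\mu_2=1$ and $\mathcal D(\mu)=1$, there is a constant $r_0>0$ such that $x_2\ge1/2$ and $\mathcal D(x)\ge1/2$ for $|x-\mu|\le2r_0$. Multiply $\mathcal D^{-1/2}$ by a translate of a fixed smooth cutoff supported in this ball. This gives a function $f$ on $\mathbb R^5$, with bounded first and second derivatives, that equals $\mathcal D^{-1/2}$ for $|x-\mu|\le r_0$. Define $T=(\Lambda+Q_0)f(Z)$. By \eqref{eq:cancel}, \eqref{eq:Z} and Chebyshev's inequality,
\[
\pr(\wh T_n\ne T)\le\pr(|Z-\mu|>r_0)=O(n^{-1}+\eps^2)=O(\eps).
\]
Set $d=\nabla f(\mu)\cdot\{z-\E z(X_1)\}$. As $\nabla f(\mu)=(c,0,-1/2,0,0)$, the function $d$ differs from $3cq-q^2/2-2q_k$ by a constant. Part (3) follows from \eqref{eq:abc}.

\medskip
\noindent\textbf{Part (2).}
Write $f(Z)=1+\overline d+R_0$, where $R_0=\Psi(\overline z,N)$ and $\Psi(x,y)=f(\mu+x+y)-1-\nabla f(\mu)\cdot x$. We have $\Psi(0,0)=0$. Changing first $x$ and then $y$ shows that
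\[
|\Psi(x,y)-\Psi(x',y')|\le C|x-x'|\,(|x|+|x'|+|y|)+C|y-y'| .
\]
Apply this at $(x,y)=(\overline z,N)$, with $(x',y')$ equal to $(0,0)$ and then to $(\overline z^{(m)},N^{(m)})$. Since $|\overline z|\le C$ and $|\overline z-\overline z^{(m)}|\le Cm/n$, we obtain
\begin{align*}
\|R_0\|_2&\le C\big(\|\overline z\|_4^2+\|N\|_2\big),\\
\|R_0-R_0^{(m)}\|_2&\le C\big\{\|\overline z-\overline z^{(m)}\|_4\|\overline z\|_4+(m/n)\|N\|_2+\|N-N^{(m)}\|_2\big\}.
\end{align*}
Thus $\|R_0\|_{2,*}\le C(\|\overline z\|_{4,*}^2+\|N\|_{2,*})=O(\eps)$. Multiplying out, $T=\Lambda+Q+R$ with
\[
Q=Q_0+\Lambda\overline d,\qquad R=Q_0\overline d+(\Lambda+Q_0)R_0 .
\]
Finally, $Q_0=\sqrt n\av{k^\circ}/3$, so $\|Q_0\|_{2,*}=O(\eps^{1/2})$ by Lemmas~\ref{lem:count}(1) and~\ref{lem:resample}(3). Lemma~\ref{lem:resample}(2) gives $\|\Lambda\|_{4,*}=O(1)$ and $\|\overline d\|_{4,*}=O(n^{-1/2})$. Both bounds in (2) now follow from Lemma~\ref{lem:resample}(1). \qed

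\section{Proof of Theorem~\ref{thm1}}

We use Esseen's inequality in the following form \citep[Chapter~V, Theorem~2]{Petrov}. Let $\mathcal G$ be a differentiable function of bounded variation with $\mathcal G(-\infty)=0$ and $\mathcal G(\infty)=1$, and let $\Gamma(t)=\int e^{\ii tx}\,d\mathcal G(x)$. For every random variable $H$ and every $\tau>0$,
\begin{equation}\label{eq:esseen}
\|\mathcal F_H-\mathcal G\|_\infty\le C\int_{-\tau}^{\tau}\frac{|\E e^{\ii tH}-\Gamma(t)|}{|t|}\,dt+\frac{C\|\mathcal G'\|_\infty}{\tau},
\end{equation}
where $C$ is an absolute constant.

Put $\lambda=a/6+b+\kappa$. Lemma~\ref{lem:main}(3) gives $\Pi(x)=-\kappa-\lambda(x^2-1)$, so the transform of $\mathcal G_n$ is
\[
\Gamma_n(t)=e^{-t^2/2}\big[1+\{\kappa\,\ii t+\lambda(\ii t)^3\}/\sqrt n\big].
\]
Also put $\zeta_j=e^{\ii tq(X_j)/\sqrt n}$, $\gamma=\E\zeta_1$ and $t_0=3\sqrt{\log n}$.

\begin{lemma}\label{lem:chf}
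The variable $T$ of Lemma~\ref{lem:main} satisfies:
\begin{enumerate}
\item[(1)] $|\E e^{\ii tT}-\Gamma_n(t)|\le C(|t|+t^2)\eps$ for $|t|\le t_0$;
\item[(2)] $|\E e^{\ii tT}|\le C\eps\log n$ for $t_0<|t|\le\sqrt n/\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts start from the following inequality, valid for any real $Q'$ and $R'$:
\begin{equation}\label{eq:taylor}
\big|e^{\ii tT}-e^{\ii t(\Lambda+Q'+R')}\{1+\ii t(Q-Q')\}\big|\le|t|\,|R-R'|+t^2(Q-Q')^2/2 .
\end{equation}

(1) Taking $Q'=R'=0$ and using Lemma~\ref{lem:main}(2),
\[
\E e^{\ii tT}=\gamma^n+\ii t\,\E(e^{\ii t\Lambda}Q)+O\{(|t|+t^2)\eps\}.
\]
Recall that
\begin{equation}\label{eq:Q}
Q=\frac{\sqrt n}3\av{k^\circ}+n^{-3/2}\sum_{i,j}q(X_i)d(X_j).
\end{equation}
By symmetry and independence, with $q$ and $d$ evaluated at $X_1$,
\[
\E(e^{\ii t\Lambda}Q)=\frac{\sqrt n}3\gamma^{n-3}\E(k^\circ_{123}\zeta_1\zeta_2\zeta_3)+\frac{\gamma^{n-1}}{\sqrt n}\E(qd\zeta_1)+\frac{n-1}{\sqrt n}\gamma^{n-2}\E(q\zeta_1)\E(d\zeta_1).
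\]
The functions $q$ and $d$ are bounded and centered. The variable $k^\circ_{123}$ is bounded in $L^1$ and orthogonal to every bounded function of a single $X_i$, and $\E\{k^\circ_{123}q(X_1)q(X_2)\}=b$. Expanding the exponentials therefore gives
\begin{align*}
\E(k^\circ_{123}\zeta_1\zeta_2\zeta_3)&=3b(\ii t)^2/n+O(|t|^3n^{-3/2}),\\
\E(qd\zeta_1)&=\kappa+O(|t|n^{-1/2}),\\
\E(q\zeta_1)\E(d\zeta_1)&=\kappa(\ii t)^2/n+O(|t|^3n^{-3/2}).
\end{align*}
Likewise $\log\gamma=-t^2/(2n)+a(\ii t)^3/(6n^{3/2})+O(t^4/n^2)$. Since $t_0^3/\sqrt n\to0$, it follows that
\[
\gamma^{n-j}=e^{-t^2/2}\big[1+a(\ii t)^3/(6\sqrt n)+O\{(t^2+t^6)/n\}\big],\qquad 0\le j\le3 .
\]
A polynomial times $e^{-t^2/2}$ is bounded, so these expansions combine to give $\gamma^n+\ii t\,\E(e^{\ii t\Lambda}Q)=\Gamma_n(t)+O(|t|/n)$. This proves (1).

(2) In this range $|\gamma|\le1-t^2/(2n)+\beta|t|^3/(6n^{3/2})\le e^{-t^2/(3n)}$. Choose $m=3+\lceil6nt^{-2}\log n\rceil$. Then, for $n\ge12$,
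\[
m\le n,\qquad|\gamma|^{m-3}\le n^{-2},\qquad t^2m/n\le6\log n+4 .
\]
Take $Q'=Q^{(m)}$ and $R'=R^{(m)}$ in \eqref{eq:taylor}. By Lemma~\ref{lem:main}(2), the right side has mean at most $C\eps\{|t|(m/n)^{1/2}+t^2m/n\}=O(\eps\log n)$.

Neither $Q'$ nor $R'$ depends on $X_1,\dots,X_m$. By \eqref{eq:Q}, $1+\ii t(Q-Q')$ is a sum of terms that each depend on at most three of these variables. The $L^1$ norms of the terms add up to $O(1+|t|\sqrt n)=O(n)$. Multiply any one term by $e^{\ii t(\Lambda+Q'+R')}$. At least $m-3$ of the variables $X_j$, $j\le m$, enter the product only through the factor $\zeta_j$ of $e^{\ii t\Lambda}$, and each such factor integrates to $\gamma$. Hence
\[
\big|\E\big[e^{\ii t(\Lambda+Q'+R')}\{1+\ii t(Q-Q')\}\big]\big|\le Cn|\gamma|^{m-3}\le C/n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $\sigma^2=c_\delta n^{-1}\log n$. We claim that, for all real $t$,
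\begin{equation}\label{eq:all}
\big|e^{-\sigma^2t^2/2}\,\E e^{\ii tT}-\Gamma_n(t)\big|\le C\min(1,|t|)\,\eps\log n .
\end{equation}
For $|t|\le t_0$, Lemma~\ref{lem:chf}(1) bounds the left side by $C(|t|+t^2)\eps+\sigma^2t^2|\Gamma_n(t)|$, which suffices. For $|t|>t_0$, we have $|\Gamma_n(t)|\le Ce^{-t^2/4}\le C/n$. The claim then follows from Lemma~\ref{lem:chf}(2) if $|t|\le\sqrt n/\beta$. If $|t|>\sqrt n/\beta$, it follows from $e^{-\sigma^2t^2/2}\le n^{-c_\delta/(2\beta^2)}\le1/n$.

Insert \eqref{eq:all} into \eqref{eq:esseen} with $H=T+\delta_T$ and $\tau=n$. Since $a,b,c$ are bounded, so is $\mathcal G_n'$, and we get $\|\mathcal F_{T+\delta_T}-\mathcal G_n\|_\infty=O(\eps\log^2n)$. By Lemma~\ref{lem:main}(1), replacing $T$ by $\wh T_n$ changes the distribution function by $O(\eps)$.
\end{proof}

\section{Proof of Theorem~\ref{thm2} and Corollary~\ref{cor}}

Call a statistic $J$ \textit{regular with center} $\mu_J$ if $J=\mu_J+\overline g+O_2(\eps)$ for a bounded number $\mu_J$ and a bounded function $g$. Put $\tau_n=\eps\sqrt{n\log n}$. Hoeffding's inequality gives $\overline g=\Op\{(n^{-1}\log n)^{1/2}\}$, and Chebyshev's inequality bounds the remainder by $\Op(\sqrt n\,\eps)$. Hence every regular statistic satisfies
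\begin{equation}\label{eq:regular}
J-\mu_J=\Op(\tau_n).
\end{equation}
By \eqref{eq:Z}, the coordinates of $Z$ are regular.

\begin{lemma}\label{lem:cubic}
For admissible $\psi,\chi,\omega$, the statistics
\[
J_1(\psi,\chi,\omega)=\frac1n\sum_i\psi_i\chi_i\omega_i,\qquad
J_2(\psi,\chi,\omega)=\frac1{n(n-1)(n-2)}\sum_{i,j,l\ \mathrm{distinct}}\psi_i\chi_j\omega_{ijl}
\]
are regular, with centers $\E(\dot\psi\dot\chi\dot\omega)(X_1)$ and $\E\{\dot\psi(X_1)\dot\chi(X_2)\omega_{123}\}$.
\end{lemma}

\begin{proof}
In $J_1$, substitute $\psi_i=\dot\psi(X_i)+e_i^\psi$, and do the same for $\chi_i$ and $\omega_i$. The term with no factor $e$ is a sample mean of a bounded function. Terms with one such factor are regular with center zero by Lemma~\ref{lem:count}(3). The others are $O_2(\eps)$ by Lemma~\ref{lem:count}(2) and H\"older's inequality.

In $J_2$, substitute for $\psi_i$ and $\chi_j$, which gives four terms. After symmetrization, the term with no factor $e$ is the average of an admissible kernel. It is regular with the stated center by Lemma~\ref{lem:count}(1). The term with $e_i^\psi$ alone equals
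\[
\frac1{2n}\sum_ie_i^\psi\big\{(\omega^{\dot\chi})_i-\dot\chi(X_i)\omega_i\big\}.
\]
By Lemma~\ref{lem:count}(2), the expression in braces is a bounded function of $X_i$ plus an error of $L^4$ norm $O(\eps^{1/2})$. So this term is regular with center zero by Lemma~\ref{lem:count}(2) and (3). The same holds for the term with $e_j^\chi$ alone. The last term is at most $(2n)^{-1}\sum_i\{(e_i^\psi)^2+(e_i^\chi)^2\}\,|\omega|_i$ in absolute value, where $|\omega|_i$ is the average of $|\omega_I|$ over $I\ni i$. This is $O_2(\eps)$, because $e_i^\psi$ and $e_i^\chi$ have $L^8$ norm $O(\eps^{1/2})$ and $|\omega|_i$ is bounded in $L^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We first control the denominators. Since $\wh k_i^{\,2}\ge2q(X_i)\wh k_i-q^2(X_i)$,
\[
D\ge\frac23\Big\{\av{k^q}-\frac KL\av{\ell^q}\Big\}-\frac1n\sum_iq^2(X_i).
\]
The statistics $K$, $L$, $\av{k^q}$, $\av{\ell^q}$ and $n^{-1}\sum_iq^2(X_i)$ have means $0,1,3,3c,1$. Their variances are $O(1/n)$ by Lemma~\ref{lem:count}(1). The right side equals $1$ at these means. By Chebyshev's inequality, with probability $1-O(1/n)$,
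\begin{equation}\label{eq:good}
|K|\le1/2,\qquad L\ge1/2,\qquad D\ge1/2 .
\end{equation}
On this event, the identities $\wh h(A_I)=\xi_1\wh k_I/L$ and $\sum_i\wh k_i=0$ give
\[
\wh a=\frac{J_1(\wh k,\wh k,\wh k)}{D^{3/2}},\qquad
\wh b=\frac{J_2(\wh k,\wh k,\wh k)}{D^{3/2}}+\frac{2\wh a}{n-1},\qquad
\wh c=\frac{M_{k\ell}-(K/L)M_{\ell\ell}}{LD^{1/2}} .
\]
By multilinearity, the quantities $J_1(\wh k,\wh k,\wh k)$, $J_2(\wh k,\wh k,\wh k)$, $M_{k\ell}-(K/L)M_{\ell\ell}$ and $D$ are polynomials of degree at most three in $K/L$. Their coefficients are regular by Lemma~\ref{lem:cubic} and \eqref{eq:Z}, and their constant terms have centers $a$, $b$, $c$ and $1$. On \eqref{eq:good} we have $|K/L|\le\min(1,2|K|)$. Thus, by \eqref{eq:regular}, replacing each coefficient by its center and then $K/L$ by zero changes each polynomial by $\Op(\tau_n)$.

Also $L-1=\Op(\tau_n)$, and negative powers are bounded and Lipschitz on $[1/2,\infty)$. It follows that
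\begin{equation}\label{eq:coef}
|\wh a-a|+|\wh b-b|+|\wh c-c|=\Op(\tau_n).
\end{equation}
Hence $\|\wh{\mathcal G}_n-\mathcal G_n\|_\infty=\Op(\eps\sqrt{\log n})$, and Theorem~\ref{thm1} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For fixed $\alpha\in(0,1)$, let $x_\alpha=z_\alpha-\Pi(z_\alpha)/\sqrt n$. Taylor's formula gives $\mathcal G_n(x_\alpha)=\alpha+O(1/n)$. By \eqref{eq:coef}, $\wh x_\alpha$ lies between the two numbers $x_\alpha\pm C\eps\sqrt{\log n}$ with probability $1-O(1/n)$. Apply Theorem~\ref{thm1} at these two points. Since $\mathcal G_n'$ is bounded,
\[
\pr(\wh T_n+\delta_T\le\wh x_\alpha)=\alpha+O(\eps\log^2n),
\]
and the same holds with strict inequality. On the event \eqref{eq:good}, the interval contains $w_n$ exactly when $\wh x_{\alpha/2}<\wh T_n+\delta_T<\wh x_{1-\alpha/2}$. The result follows.
\end{proof}

\end{document}
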